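\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ca}{c_\alpha}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hH}{\widehat H}

\title{Sharp decay rates for failure-aware temporal Katz centralities\\ under cascading and separated failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The failure-aware temporal multiplex model of Bergermann, Gravili, Simoncini, and Stoll defines edge Katz centralities through the inverse of a block bidiagonal matrix. Its fast algorithms discard the blocks of this inverse that lie far from the diagonal. The available bound on these blocks treats one breakage or repair per time step. Its constant grows exponentially with the number of layers, so it gives no decay for cascading failures.

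We prove a bound that allows any number of simultaneous breakages and repairs, when the damping parameter is a fraction $\ca<1$ of the reciprocal spectral radius of the intact line graph. Consecutive events at distance $d\ge1$ contribute the factor $2\mu^d/(1-\mu^{2d})$, where $\mu<1$ is at most the earlier base. Under the same scaling, we bound the rate per layer by $\mu$ if there are no repairs, by $2\mu^d/\sqrt{1-\mu^{4d}}$ if consecutive events are at distance at least $d\geq2$, and by $\ca/\sqrt{1-\ca}$ in general. For every $\ca$, all three rates are attained on suitable regular networks of every even degree. In particular, cascades without repairs admit a relative truncation error bound independent of the network size and the number of layers, whereas repairs can make the blocks grow exponentially.
\end{abstract}

\section{Introduction}

Katz centrality ranks the entities of a network by a damped count of walks \cite{Katz}. For networks that change in time, the walks may pass from one snapshot to the next \cite{GPHE}, and the resulting scores solve a block triangular linear system \cite{FH}. In water, power, or street networks the entities that fail are edges, which suggests counting walks in the line graph. Matrix functions of a single line graph are studied in \cite{ADFZ}.

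Bergermann, Gravili, Simoncini, and Stoll \cite{BGSS} recently combined these ideas in a failure-aware model, in which consecutive layers are coupled by the difference of their edge adjacency matrices. Their main result \cite[Proposition~4.7]{BGSS} bounds the blocks of the resolvent in terms of the distances between consecutively modified edges, and it motivates their truncation algorithms. It is, to our knowledge, the only earlier bound for these blocks. When a failure spreads to adjacent edges, this bound increases with the number of layers, although the experiments in \cite[Section~6.2]{BGSS} show geometric decay.

The estimate in \cite{BGSS} applies the theorem of Demko, Moss, and Smith \cite{DMS} once per layer. Refined decay bounds for the inverse of a single matrix can be found in \cite{FSS,BE}. For a single modification of a network, Pozza and Tudisco \cite{PT} show that the change of the resolvent decays with the distance from the modification, and Arrigo, Bertaccini, and Filippo \cite{ABF} express the change of Katz centrality in terms of lost walks. The blocks considered here are long products of such changes. Any constant lost in one factor is raised to the number of layers, and therefore alters the rate.

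\subsection{Contributions}
Unless stated otherwise, the damping parameter is scaled with the intact network. This agrees with \cite{BGSS} whenever one of the layers is intact.
\begin{itemize}
\item Theorem~\ref{thm:main}(i) bounds the blocks, and their row sums, for arbitrary sets of breakages and repairs. The degree-dependent constant per layer in \cite{BGSS} disappears. The base of the exponential is strictly smaller as soon as the line graph has spectral radius above $2$.
\item Theorem~\ref{thm:main}(iii) shows geometric decay in the time lag for every history without repairs, every network, and every $\ca<1$. No separation of the failures is needed.
\item Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:any} give rates for events at distance at least $d\geq2$ and for unrestricted histories. These rates and the rate for cascades are attained on regular networks of every even degree, see Propositions~\ref{prop:any} and~\ref{prop:sharp}. This yields exact worst-case thresholds between decay and growth.
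\item Corollary~\ref{cor:trunc} bounds the cumulated relative error of the truncated update of \cite{BGSS}, uniformly in the network size and the number of layers, whenever one of our rates is below one.
\end{itemize}
Proposition~\ref{prop:layer} covers the scaling of \cite{BGSS} without an intact layer, provided that no single time step contains both a breakage and a repair.

\subsection{Notation}
The vector of all ones is $\one$. For a set $V$ of indices, $P_V$ is the diagonal projector onto these coordinates, and $M_{UV}$ and $u_V$ denote submatrices and subvectors. The symbol $\le$ is meant entrywise, $\preceq$ is the semidefinite order, and $\rho(\cdot)$ is the spectral radius. For sets of edges, $d(S,T)$ is their shortest-path distance in the intact line graph. It is infinite if no path exists or if one of the sets is empty.

\section{The failure-aware temporal multiplex model}

\subsection{Layers and centralities}
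Consider a simple undirected network with $N$ edges and unsigned incidence matrix $B$. Its line graph has adjacency matrix $\widetilde A=B^\top B-2I$, assumed nonzero, and maximum degree $g_{\max}$. For $\ca\in(0,1)$ we set
\begin{equation}\label{eq:scale}
\alpha=\ca/\rho(\widetilde A),\qquad A=\alpha\widetilde A,\qquad H=I-A .
\end{equation}
A \emph{history} is a sequence $V_1,\dots,V_L$ of sets of working edges. As in \cite[Section~6.3]{BGSS}, the layers are $A_m=D_mAD_m$ with $D_m=P_{V_m}$. In step $m$, the edges in $S_m^-=V_m\setminus V_{m+1}$ break and those in $S_m^+=V_{m+1}\setminus V_m$ are repaired. We write
\[
S_m=S_m^-\cup S_m^+,\qquad d_m=d(S_m,S_{m+1}),\qquad W_m=A_{m+1}-A_m,\qquad K_m=(I-A_m)^{-1}.
\]
The supra-adjacency matrix $\cM_L$ has diagonal blocks $A_1,\dots,A_L$, superdiagonal blocks $W_1,\dots,W_{L-1}$, and zero blocks elsewhere. The centrality vector is $\underline c=(I-\cM_L)^{-1}\one$. Back substitution \cite[Proposition~4.1]{BGSS} shows that the inverse is block upper triangular, with blocks
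\begin{equation}\label{eq:X}
X_{k,\ell}=K_kW_kK_{k+1}W_{k+1}\cdots W_{\ell-1}K_\ell,\qquad k\le\ell .
\end{equation}

\subsection{Spectral parameters}
Since $\widetilde A\succeq-2I$, the spectra of $H$ and of all its principal submatrices lie in
\begin{equation}\label{eq:ab}
[a,b],\qquad a=1-\ca,\qquad b=1+\min\{2\alpha,\ca\}.
\end{equation}
We define $\kappa$, $\mu$, and $\theta$ by
\[
\kappa=\frac ba,\qquad \mu=e^{-\theta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad
\cosh\theta=\frac{\kappa+1}{\kappa-1},\quad \sinh\theta=\frac{2\sqrt\kappa}{\kappa-1}.
\]
The base $\lambda$ used in \cite{BGSS} is given by the same formula with $b=1+\ca$. Hence $\mu\le\lambda$, with strict inequality if $\rho(\widetilde A)>2$.

\section{Decay properties of the multiplex matrix inverse}

We first record the earlier estimate. For one modified edge per step, \cite[Proposition~4.7]{BGSS} states that
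\begin{equation}\label{eq:old}
\|X_{k,\ell}\one\|_2\le\frac{\|K_\ell\one\|_\infty}{1-\ca}\,\beta^{\ell/2}\prod_{m=k}^{\ell-2}\lambda^{d_m-1},\qquad \beta=2(1+\alpha g_{\max})C,
\end{equation}
where $C$ is the constant of \cite{DMS}. For the interval $[1-\ca,1+\ca]$ it equals $2(1+\lambda^2)/(1-\lambda^2)^2$. As $\alpha g_{\max}\ge\ca=2\lambda/(1+\lambda^2)$, we have $\beta\ge4/(1-\lambda)^2$. Our proofs do not use \eqref{eq:old}.

We work in the energy norm $\|u\|_H=(u^\top Hu)^{1/2}$ and call $u$ \emph{harmonic} on a set $U$ if $Hu$ vanishes on $U$. The use of harmonic extensions and Schur complements in this norm is standard in domain decomposition \cite{TW}. As in \cite{DMS}, distances enter through polynomial approximation. With the Chebyshev polynomial $\mathsf T_d$, let
\begin{equation}\label{eq:cheb}
r_d(z)=\frac{\mathsf T_d\big(\frac{a+b-2z}{b-a}\big)}{\cosh d\theta}=1-z\,\pi_d(z).
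\end{equation}
Then $\pi_d$ is a polynomial of degree less than $d$, and $|r_d|\le1/\cosh d\theta$ on $[a,b]$.

The interaction of two events will turn out to be the boundary term of the discrete Green identity,
\[
\Phi_S(u,v)=v^\top P_SHu-u^\top P_SHv .
\]
The following lemma bounds this flux. For $d=1$, the first part of its proof is a form of Wielandt's inequality \cite[Section~7.4]{HJ}.

\begin{lemma}\label{lem:flux}
Let $S,T,U$ be disjoint sets with $d(S,T)\ge d\ge1$. Let $u,v$ be supported on $S\cup T\cup U$ and harmonic on $U$.
\begin{enumerate}
\item[(a)] It holds that $|\Phi_S(u,v)|\le\|u\|_H\|v\|_H/\sinh d\theta$.
\item[(b)] If $u^\top P_SHu=v^\top P_SHv=0$, then $|\Phi_S(u,v)|\le\|u\|_H\|v\|_H/(\sinh d\theta\,\cosh d\theta)$.
\item[(c)] Part (a) remains true if $H$ is replaced, on both sides, by a symmetric matrix $H'$ obtained by setting some entries of $H_{ST}$ and $H_{TS}$ to zero.
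\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ or $T$ is empty, the flux vanishes. Otherwise let $M$ be the principal submatrix of $H$ on $S\cup T\cup U$, let $\Sigma$ be its Schur complement on $S\cup T$, and set
\[
R=-\Sigma_{SS}^{-1/2}\Sigma_{ST}\Sigma_{TT}^{-1/2},\qquad t=1/\cosh d\theta .
\]
We claim that $\|R\|_2\le t$. By \eqref{eq:cheb}, $(1-t)M^{-1}\preceq\pi_d(M)\preceq(1+t)M^{-1}$. Let $Q$ be the principal submatrix of $\pi_d(M)$ on $S\cup T$. The corresponding submatrix of $M^{-1}$ is $\Sigma^{-1}$, so
\[
(1-t)Q^{-1}\preceq\Sigma\preceq(1+t)Q^{-1}.
\]
Since $\deg\pi_d<d$, we have $Q_{ST}=0$. Thus $Q$ commutes with $J=\operatorname{diag}(I_S,-I_T)$, and $(1-t)J\Sigma J\preceq(1+t)\Sigma$. Scaling the diagonal blocks to the identity and inserting a leading pair of singular vectors of $R$ gives $(1-t)(1+\|R\|_2)\le(1+t)(1-\|R\|_2)$. This proves the claim.

Put $f=\Sigma_{TT}^{1/2}u_T$, $g=\Sigma_{SS}^{1/2}u_S$, and $w=g-Rf$, and define $f',g',w'$ from $v$ in the same way. Harmonicity on $U$ gives $(Hu)_S=\Sigma_{SS}^{1/2}w$ and
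\begin{gather*}
\|u\|_H^2=\|f\|_2^2-2g^\top Rf+\|g\|_2^2\ge\sinh^2(d\theta)\,\|Rf\|_2^2+\|w\|_2^2,\\
\Phi_S(u,v)=g'^\top w-g^\top w'=(Rf')^\top w-(Rf)^\top w' .
\end{gather*}
The Cauchy--Schwarz inequality, applied to the last expression, yields (a).

In (b) we have $g^\top w=0$, so $\|Rf\|_2^2=\|g\|_2^2+\|w\|_2^2$ and
\[
\|u\|_H^2\ge\sinh^2(d\theta)\,\|g\|_2^2+\cosh^2(d\theta)\,\|w\|_2^2 .
\]
The same holds for $v$, and we apply Cauchy--Schwarz to $g'^\top w-g^\top w'$.

In (c), the blocks $\Sigma_{SS}$ and $\Sigma_{TT}$ are unchanged. Their inverses are nonnegative by the Neumann series for the submatrices of $H$ on $S\cup U$ and $T\cup U$. The matrix $-\Sigma_{ST}=A_{ST}+A_{SU}H_{UU}^{-1}A_{UT}$ decreases entrywise and stays nonnegative. By monotonicity of the spectral radius of nonnegative matrices, $\|R\|_2^2=\rho(\Sigma_{SS}^{-1}\Sigma_{ST}\Sigma_{TT}^{-1}\Sigma_{TS})$ does not increase. Hence the proof of (a) applies.
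\end{proof}

We can now state the main result. Let $\chi=(1+\sqrt{ab})^2\le4$ and
\begin{align*}
\gamma(d)&=\frac1{\sinh d\theta}=\frac{2\mu^d}{1-\mu^{2d}}\quad(d\ge1),\qquad \gamma(0)=\chi\kappa,\qquad\gamma(\infty)=0,\\
q_d&=\Big(\frac2{\sinh2d\theta}\Big)^{1/2}=\frac{2\mu^d}{\sqrt{1-\mu^{4d}}}\quad(d\ge2),\\
\eta_\ell&=|S_{\ell-1}|^{1/2}\big(1+\alpha g_{\max}\|K_\ell\one\|_\infty\big).
\end{align*}

\begin{theorem}\label{thm:main}
Assume the scaling \eqref{eq:scale} and let $n=\ell-k-1\ge1$. Then
\begin{equation}\label{eq:main}
\|X_{k,\ell}\|_2\le\frac{\Gamma}{1-\ca},\qquad \|X_{k,\ell}\one\|_2\le\frac{\eta_\ell\,\Gamma}{1-\ca},
\end{equation}
where $\Gamma$ may be chosen as follows.
\begin{enumerate}
\item[(i)] For every history, $\displaystyle\Gamma=\chi\prod_{m=k}^{\ell-2}\gamma(d_m)$.
\item[(ii)] If $d_m\ge d$ for an integer $d\geq 2$ and all $k\le m\le\ell-2$, then $\Gamma=(\coth d\theta)^{1/2}\,q_d^{\,n}$.
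\item[(iii)] If $V_k\supseteq\dots\supseteq V_\ell$ or $V_k\subseteq\dots\subseteq V_\ell$, then $\Gamma=2\mu^n/(1-\mu^2)$.
\end{enumerate}
Moreover, if $Z$ is a set of edges with $d(Z,S_k)\ge\delta$ for an integer $\delta\geq0$, then \eqref{eq:main} holds for $P_ZX_{k,\ell}$ with both right-hand sides divided by $\cosh\delta\theta$.
\end{theorem}

\begin{proof}[Outline of the proof]
We write $X_{k,\ell}$ as a product of differences of consecutive resolvents. Apart from two end terms, each difference acts as a contraction in the energy norm, and the coupling between two of them is a flux. Parts (a) and (c) of Lemma~\ref{lem:flux} then give (i). Part (b) handles two couplings at once and gives (ii). For (iii), the product generates a decreasing sequence of nonnegative, $H$-orthogonal vectors. Comparing two linear combinations of them forces their energies to decay. The complete proof is in Appendix~\ref{app:main}.
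\end{proof}

\begin{remark}\label{rem:compare}
The bound \eqref{eq:old} charges $\sqrt\beta\,\lambda^{d-1}$ for consecutive events at distance $d$, and the estimates in \cite[Appendix~B]{BGSS} charge $\beta\lambda^{d-1}$. For $d\ge1$,
\[
\gamma(d)\le\frac{\lambda}{1+\lambda}\Big(\frac\mu\lambda\Big)^d\sqrt\beta\,\lambda^{d-1},
\]
so our factor is less than half of the smaller of the two. Also $\gamma(0)\le\beta/\lambda$, because $1+\sqrt{ab}\le2/(1+\lambda^2)$ and $\lambda(1+\lambda)^2\le(1+\lambda^2)^2$. As an illustration, let $\ca=0.8$ and $\rho(\widetilde A)=6$, and consider a cascade with all $d_m=1$. The right-hand side of \eqref{eq:old} exceeds $4^\ell$, while (iii) decays with rate $\mu\approx0.431$.
\end{remark}

If the same edges are modified in consecutive steps, distances carry no information. The worst case is then described by the following result.

\begin{proposition}\label{prop:any}
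Assume \eqref{eq:scale} and let $q_0=\ca/\sqrt{1-\ca}$. Every history satisfies
\[
\|X_{k,\ell}\|_2\le q_0^{\,\ell-k}/(1-\ca).
\]
On every network there is a history for which equality holds for $k=1$ and all odd $\ell$, and for which $\|X_{1,\ell}\one\|_2$ is then at least as large. Hence the blocks decay for all histories if and only if $\ca<(\sqrt5-1)/2$.
\end{proposition}

\begin{proof}
Any two layers satisfy $-A\le A_j-aA_m\le A$. Therefore $\|A_j-aA_m\|_2\le1-a$, and $I-A_j\succeq a(I-A_m)$. It follows that the singular values of $Y=K_m^{-1/2}K_{m+1}^{1/2}$ lie in $[a^{1/2},a^{-1/2}]$. Thus $K_m^{1/2}W_mK_{m+1}^{1/2}=Y-Y^{-\top}$ has norm at most $a^{-1/2}-a^{1/2}=q_0$. The bound follows from \eqref{eq:X} and $\|K_m\|_2\le1/a$.

Now let the odd layers be intact and the even layers empty. Then $X_{1,2j+1}=(-H^{-1}A^2)^jH^{-1}$. A unit Perron vector $\psi\geq0$ of $A$ is an eigenvector of this symmetric matrix, with eigenvalue $(-q_0^2)^j/a$, and $\psi^\top\one\ge1$. Finally, $q_0<1$ is equivalent to $\ca^2+\ca<1$.
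\end{proof}

The rates in Theorem~\ref{thm:main}(ii) and (iii) are attained as well. For $p\ge3$ and $s\ge1$, let $\mathcal G_{p,s}$ consist of $p$ groups of $s$ nodes arranged in a ring, with consecutive groups completely joined. This network is $2s$-regular, and $\rho(\widetilde A)=4s-2$. Its edges form bundles $F_1,\dots,F_p$ of size $s^2$, indexed cyclically. For $s=1$ it is a cycle, and the histories below modify one edge per step.

\begin{proposition}\label{prop:sharp}
Let $\ca\in(0,1)$, $s\ge1$, and $n=\ell-2\ge1$, and let the first layer be intact.
\begin{enumerate}
\item[(a)] On $\mathcal G_{2d,s}$ with $d\ge2$, repeat the following four steps: break $F_{2d}$, break $F_d$, repair $F_{2d}$, repair $F_d$. Then all $d_m$ equal $d$, and both $\|X_{1,\ell}\|_2$ and $\|X_{1,\ell}\one\|_2$ are at least $q_d^{\,n}$.
\item[(b)] On $\mathcal G_{p,s}$ with $p\ge\ell$, break $F_m$ in step $m$. Then both $\|X_{1,\ell}\|_2$ and $\|X_{1,\ell}\one\|_2$ are at least $(1-\mu^2)\mu^{n+1}$.
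\end{enumerate}
\end{proposition}

Appendix~\ref{app:sharp} contains the proof. In these examples $\eta_\ell\le s/(1-\ca)$, so the upper and lower bounds differ by factors that do not depend on $\ell$. Part (a) also shows that, for $d\ge2$, the factor $\gamma(d)$ in Theorem~\ref{thm:main}(i) cannot be replaced by a number below $q_d=\gamma(d)\sqrt{\tanh d\theta}$. Thus both the base $\mu$ and the constant $2$ in $\gamma(d)\sim2\mu^d$ are optimal for these spectral radii.

\begin{example}
We have $q_d<1$ if and only if $\mu^{2d}<\sqrt5-2$. For networks with $\rho(\widetilde A)=4s-2$, this is therefore the exact condition under which a separation $d\ge2$ guarantees decay. On the cycle with ten edges and $\ca=0.99$, one finds $\mu^{10}\approx0.242>\sqrt5-2$. Single breakages and repairs that are always five edges apart then produce exponentially growing blocks.
\end{example}

It remains to consider the scaling of \cite{BGSS} when no layer is intact. In this case $H$ may be indefinite. The next result, proved in Appendix~\ref{app:layer}, includes all histories with one modified edge per step.

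\begin{proposition}\label{prop:layer}
Let $\alpha=\ca/\max_m\rho(D_m\widetilde AD_m)$, and assume that for each $m$ one of $S_m^-$ and $S_m^+$ is empty. Then Theorem~\ref{thm:main}(iii) holds unchanged. Theorem~\ref{thm:main}(i) holds with one modification: if $d_m\geq1$, step $m$ is a breakage, and step $m+1$ is a repair, then $\gamma(d_m)$ is replaced by
\[
\tau(d)=\frac1{\sinh(\lfloor d/2\rfloor\theta)\,\sinh(\lceil d/2\rceil\theta)}\le\frac{4\mu^d}{(1-\mu^2)^2},\qquad d=\max\{d_m,2\}.
\]
\end{proposition}

This factor, too, is below the factor $\beta\lambda^{d_m-1}$ of Remark~\ref{rem:compare}.

\section{Consequences for truncation}

For $h\ge0$, let $\overline{\mathcal K}_h$ be obtained from $(I-\cM_L)^{-1}$ by discarding the blocks with $\ell-k>h+1$. In exact arithmetic, repeated application of the truncated update \cite[Algorithm~5.2]{BGSS}, started from one layer, returns $\overline{\mathcal K}_h\one$. Our results give $\|X_{k,\ell}\|_2\le C_0\,q^{\ell-k-1}$ for $\ell\geq k+2$, with the following parameters.
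\[
\begin{array}{l|c|c}
\text{history}&q&(1-\ca)\,C_0\\\hline
\text{no repairs, or no breakages}&\mu&2/(1-\mu^2)\\
\text{all }d_m\ge d\ge2&q_d&(\coth d\theta)^{1/2}\\
\text{all }d_m\ge1&1/\sinh\theta&\chi\\
\text{arbitrary}&q_0&q_0
\end{array}
\]

\begin{corollary}\label{cor:trunc}
Assume \eqref{eq:scale} and one of the cases above with $q<1$. Then, for all $N$ and $L$,
\[
\|(I-\cM_L)^{-1}-\overline{\mathcal K}_h\|_2\le\frac{C_0\,q^{h+1}}{1-q},\qquad
\frac{\|\underline c-\overline{\mathcal K}_h\one\|_2}{\|\underline c\|_2}\le(1+2\ca)\frac{C_0\,q^{h+1}}{1-q}.
\]
\end{corollary}

\begin{proof}
The $j$th block superdiagonal has norm $\max_k\|X_{k,k+j}\|_2\le C_0q^{j-1}$. Summing over $j\ge h+2$ gives the first bound. Since $0\le A_m\le A$ and $-A\le W_m\le A$, we have $\|I-\cM_L\|_2\le1+2\ca$. Hence $\|\one\|_2\le(1+2\ca)\|\underline c\|_2$, which gives the second bound.
\end{proof}

For histories without repairs, the condition $q<1$ always holds. Since $\theta\ge\sqrt{2(1-\ca)}$, a window of length
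\[
h=O\Big(\frac1{\sqrt{1-\ca}}\log\frac{2}{(1-\ca)\varepsilon}\Big)
\]
guarantees a cumulated relative error of at most $\varepsilon\in(0,1)$. This accounts for the bounded error that was observed for cascades in \cite[Section~6.2.3]{BGSS}.

\section{Conclusions}

Measuring the interaction of network modifications in the energy norm removes the losses that accumulate when entrywise bounds are multiplied over many layers. With the damping scaled by the intact network, it gives attained rates for histories without repairs, for separated events, and for unrestricted histories. Cascades without repairs can always be truncated. When breakages and repairs are mixed, small damping or large separation is needed in the worst case.

We have not determined the optimal rate for mixed histories subject only to $d_m\ge1$, nor for histories that are both free of repairs and separated by some $d\ge2$. We also do not claim that the factor $\tau$ in Proposition~\ref{prop:layer} is optimal.

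\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $G_V$ be the matrix $H_{VV}^{-1}$ padded with zeros. By the Neumann series, $G_V$ is nonnegative and increases entrywise with $V$. The identity $P_Uu=G_UHu+G_UA(I-P_U)u$ gives the maximum principle
\begin{equation}\label{eq:max}
Hu\ge0\text{ on }U\quad\text{and}\quad u\ge0\text{ outside }U\qquad\Longrightarrow\qquad u\ge0 .
\end{equation}
We abbreviate
\[
G_m=G_{V_m},\qquad \Delta_m=G_{m+1}-G_m,\qquad \hH_m=D_mHD_m,\qquad P_m^\pm=P_{S_m^\pm}.
\]
Since $K_m=G_m+I-D_m$, the resolvent identity reads
\begin{equation}\label{eq:diff}
K_mW_mK_{m+1}=K_{m+1}-K_m=\Delta_m-P_m^++P_m^- .
\end{equation}

\medskip\noindent\textbf{Step 1: A single event.}
Let $\cH_m$ be the space of vectors that are supported on $V_m\cup V_{m+1}$ and harmonic on $V_m\cap V_{m+1}$. Define
\[
\nu_m(x)=\max\{|x^\top u|:\ u\in\cH_m,\ \|u\|_H\le1\}.
\]
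The range of $\Delta_m$ lies in $\cH_m$. On vectors supported on $V_m\cup V_{m+1}$, the matrices $G_mH$ and $G_{m+1}H$ are $H$-orthogonal projectors, so their difference $\Delta_mH$ is a contraction in the energy norm. For $w=\Delta_mx$ we obtain $\|w\|_H^2=x^\top\Delta_mHw\le\nu_m(x)\|w\|_H$, that is,
\begin{equation}\label{eq:contr}
\|\Delta_mx\|_H\le\nu_m(x).
\end{equation}

Let $u\in\cH_m$, and let $M$ be the principal submatrix of $H$ on $V_m\cup V_{m+1}$. The vector $Mu$ is supported on $S_m$. Hence $u-r_\delta(M)u=\pi_\delta(M)Mu$ vanishes at all edges at distance at least $\delta$ from $S_m$. Using $\|u\|_2\le a^{-1/2}\|u\|_H$, we find
\begin{equation}\label{eq:nux}
\max\{\sqrt a\,\nu_m(x),\ \|P_{S_m}x\|_2\}\le\frac{\|x\|_2}{\cosh\delta\theta}\qquad\text{if }d(\operatorname{supp}x,S_m)\ge\delta\geq0 .
\end{equation}

Next let $V=V_m\cap V_{m+1}$. Since $G_VHu=0$, we have $\one^\top u=(\one-HG_V\one)^\top u$. The vector $\one-HG_V\one$ vanishes on $V$ and equals $\one+AG_V\one$ on $S_m$. As $0\le G_V\one\le K_{m+1}\one$, it follows that
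\begin{equation}\label{eq:nu1}
\max\{\sqrt a\,\nu_m(\one),\ \|P_{S_m}\one\|_2\}\le\eta_{m+1}.
\end{equation}

\medskip\noindent\textbf{Step 2: A product formula.}
Assume $d_m\ge1$ for $k\le m\le\ell-2$. By \eqref{eq:X}, the block $X_{k,\ell}$ is the product of the matrices \eqref{eq:diff} for $m=k,\dots,\ell-1$, with the factors $K_{m+1}^{-1}=\hH_{m+1}+(I-D_{m+1})$ between them. The terms $I-D_{m+1}$ do not contribute. Indeed, $K_{m+1}(I-D_{m+1})K_{m+1}=I-D_{m+1}$, and
\[
W_m(I-D_{m+1})W_{m+1}=-A_m(I-D_{m+1})A_{m+2}=0
\]
because $S_m^-\cap S_{m+1}^+=\emptyset$. Since also $\hH_mP_m^+=0$ and $P_m^-\hH_{m+1}=0$, we get
\begin{equation}\label{eq:prod}
X_{k,\ell}=(\Delta_k-P_k^+)\,\hH_{k+1}\Delta_{k+1}\hH_{k+2}\cdots\Delta_{\ell-2}\hH_{\ell-1}\,(\Delta_{\ell-1}+P_{\ell-1}^-).
\end{equation}
For $n=1$, the middle part is just $\hH_{k+1}$.

\medskip\noindent\textbf{Step 3: Two consecutive events.}
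Let $d_m\ge1$. Suppose that $u$ lies in $\cH_m$ or is supported on $S_m^+$, and that $v$ lies in $\cH_{m+1}$ or is supported on $S_{m+1}^-$. We show that
\begin{equation}\label{eq:link}
|u^\top\hH_{m+1}v|\le\gamma(d_m)\|u\|_H\|v\|_H .
\end{equation}

First let $u\in\cH_m$ and $v\in\cH_{m+1}$. Put $S=S_m$, $T=S_{m+1}$, $U=V_{m+1}\setminus(S\cup T)$, and $D=D_{m+1}$. The vector $u$ is supported on $V_{m+1}\cup S_m^-$ and harmonic on $V_{m+1}\setminus S$. The vector $v$ is supported on $V_{m+1}\cup S_{m+1}^+$ and harmonic on $V_{m+1}\setminus T$. In particular, $u$ vanishes on $S_{m+1}^+$ and $v$ vanishes on $S_m^-$.

Let $H'$ be obtained from $H$ by deleting the entries between $S_m^-$ and $S_{m+1}^+$. This changes neither the rows and columns in $V_{m+1}$ nor the energies of $u$ and $v$, and $H'=H$ if $d_m\ge2$. From $Du=u-P_m^-u$, $Dv=v-P_{m+1}^+v$, and $P_m^-H'P_{m+1}^+=0$ we obtain
\begin{equation}\label{eq:green}
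u^\top\hH_{m+1}v=v^\top DH'u-u^\top P_m^-H'v=v^\top P_SH'u-u^\top P_SH'v .
\end{equation}
The last equality uses $DH'u=P_m^+H'u$, $P_m^-v=0$, and $P_m^+H'v=0$. Lemma~\ref{lem:flux}(c) now gives \eqref{eq:link}.

In the remaining cases,
\[
u^\top\hH_{m+1}v=
\begin{cases}
-v^\top P_{m+1}^+Hu=-\Phi_{S_{m+1}^+}(u,v),&\operatorname{supp}u\subseteq S_m^+,\ v\in\cH_{m+1},\\
-u^\top P_m^-Hv=\Phi_{S_m^-}(u,v),&u\in\cH_m,\ \operatorname{supp}v\subseteq S_{m+1}^-,\\
\phantom{-}u^\top P_m^+Hv=-\Phi_{S_m^+}(u,v),&\operatorname{supp}u\subseteq S_m^+,\ \operatorname{supp}v\subseteq S_{m+1}^- .
\end{cases}
\]
In the first two lines we used that $u^\top Hv=0$ by harmonicity. All three expressions involve only entries of $H$ between $S_m$ and $S_{m+1}$, so they vanish if $d_m\ge2$. If $d_m=1$, we apply Lemma~\ref{lem:flux}(a) with $d=1$ and $U=\emptyset$, taking for $S$ the set in the subscript of $\Phi$ and for $T$ its complement in $V_m\cup V_{m+1}\cup V_{m+2}$. This proves \eqref{eq:link}.

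For every $v$ as above, \eqref{eq:contr} and \eqref{eq:link} show that
\begin{equation}\label{eq:step}
\Delta_m\hH_{m+1}v\in\cH_m,\qquad\|\Delta_m\hH_{m+1}v\|_H\le\gamma(d_m)\|v\|_H .
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of (i).}
Suppose first that all $d_m\ge1$. Expand $x^\top X_{k,\ell}y$ by \eqref{eq:prod} into four terms. In each of them, apply \eqref{eq:step} for $m=\ell-2,\dots,k+1$ and then \eqref{eq:link} for $m=k$. This gives
\[
|x^\top X_{k,\ell}y|\le\big(\nu_k(x)+\sqrt b\,\|P_{S_k}x\|_2\big)\big(\nu_{\ell-1}(y)+\sqrt b\,\|P_{S_{\ell-1}}y\|_2\big)\prod_{m=k}^{\ell-2}\gamma(d_m).
\]
By \eqref{eq:diff}, \eqref{eq:contr}, and $b\ge1$, the same inequality holds for $\ell=k+1$ with an empty product. Since $(a^{-1/2}+b^{1/2})^2=\chi/a$, the estimates \eqref{eq:nux} and \eqref{eq:nu1} yield (i), including the statement on $P_ZX_{k,\ell}$ and the case $n=0$.

If $d_m=0$, we split $X_{k,\ell}=X_{k,m+1}(I-A_{m+1})X_{m+1,\ell}$ and use $\|I-A_{m+1}\|_2\le b$. Each split costs the factor $b\chi/a=\gamma(0)$. Thus (i) follows by induction on the number of such indices.

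\medskip\noindent\textbf{Step 5: Proof of (ii).}
By Step 3, the terms with $P_k^+$ and $P_{\ell-1}^-$ in \eqref{eq:prod} now vanish, so
\begin{equation}\label{eq:prod2}
X_{k,\ell}=\Delta_k\hH_{k+1}\Delta_{k+1}\cdots\hH_{\ell-1}\Delta_{\ell-1}.
\end{equation}
Let $k\le m\le\ell-3$, $u\in\cH_m$, and $v\in\cH_{m+2}$. Put $V=V_{m+1}\cap V_{m+2}$, $S=S_{m+1}$, $T=S_m\cup S_{m+2}$, and $U=V\setminus T$. Then $d(S,T)\ge d$, and both vectors are supported on $S\cup T\cup U$ and harmonic on $U$. Moreover, $u$ vanishes on $S_{m+1}^+$ and is harmonic on $S_{m+1}^-$, while $v$ vanishes on $S_{m+1}^-$ and is harmonic on $S_{m+1}^+$. Hence $u^\top P_SHu=v^\top P_SHv=0$. Next,
\[
\hH_{m+1}\Delta_{m+1}\hH_{m+2}=\hH_{m+1}D_{m+2}-D_{m+1}\hH_{m+2}=P_{m+1}^-HP_V-P_VHP_{m+1}^+ .
\]
As $H_{ST}=0$, it follows that
\[
u^\top\hH_{m+1}\Delta_{m+1}\hH_{m+2}v=u^\top P_SH(I-P_S)v-v^\top P_SH(I-P_S)u=-\Phi_S(u,v).
\]
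Lemma~\ref{lem:flux}(b) and \eqref{eq:contr} give
\[
\|\Delta_m\hH_{m+1}\Delta_{m+1}\hH_{m+2}v\|_H\le q_d^2\,\|v\|_H .
\]
We group the $n$ factors $\Delta_m\hH_{m+1}$ of \eqref{eq:prod2} in pairs. If $n$ is odd, one factor remains, and by \eqref{eq:step} it costs at most $\gamma(d)=(\coth d\theta)^{1/2}q_d$. Therefore $|x^\top X_{k,\ell}y|\le\Gamma\,\nu_k(x)\nu_{\ell-1}(y)$, and we conclude by \eqref{eq:nux} and \eqref{eq:nu1}.

\medskip\noindent\textbf{Step 6: Proof of (iii).}
By \eqref{eq:X}, one of $\pm X_{k,\ell}$ is entrywise nonnegative. In view of \eqref{eq:nux} and \eqref{eq:nu1}, it is therefore enough to prove
\begin{equation}\label{eq:mono}
|x^\top X_{k,\ell}y|\le\frac{\mu^{n-1}}{\sinh\theta}\,\nu_k(x)\,\nu_{\ell-1}(y)\qquad\text{for }x,y\ge0 .
\end{equation}
Reversing the order of the layers turns $X_{k,\ell}$ into $\pm X_{k,\ell}^\top$, so we may assume that the sets decrease. We renumber the layers so that $k=1$ and $\ell=n+2$.

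The matrix $E=(-K_1W_1)\cdots(-K_nW_n)$ is nonnegative. By \eqref{eq:diff},
\begin{equation}\label{eq:dom}
0\le(-1)^{n+1}X_{1,\ell}=-E\Delta_{n+1}-EP_{n+1}^-\le-E\Delta_{n+1}.
\end{equation}
Multiplying \eqref{eq:diff} by $\hH_{m+1}$ gives $K_mW_mD_{m+1}=\Delta_m\hH_{m+1}$. Since $\Delta_{m+1}=D_{m+1}\Delta_{m+1}$, we conclude that $E\Delta_{n+1}=\Delta_1\hH_2\Delta_2\cdots\hH_{n+1}\Delta_{n+1}$. Define
\[
u_1=-\Delta_1x\ge0,\qquad u_m=-\Delta_m\hH_mu_{m-1}=D_mu_{m-1}-G_{m+1}\hH_mu_{m-1}\quad(2\le m\le n+1).
\]
Then $u_m\in\cH_m$, and \eqref{eq:dom} gives
\begin{equation}\label{eq:last}
|x^\top X_{1,\ell}y|\le u_{n+1}^\top y\le\|u_{n+1}\|_H\,\nu_{n+1}(y).
\end{equation}

For $m\geq2$, the vector $u_m$ agrees with $u_{m-1}$ on $S_m$, so $u_m\ge0$ by \eqref{eq:max} and induction. For $m\le n$, the difference $v_m=u_m-u_{m+1}$ is harmonic on $V_{m+2}$, equals $u_m$ on $S_m$, and vanishes at all other edges outside $V_{m+2}$. Hence $v_m\ge0$. We also put $v_{n+1}=u_{n+1}\geq0$. Finally, for $j>m$ the vector $u_j$ is supported on $V_{m+1}$, where $u_m$ is harmonic. Thus the $u_m$ are mutually $H$-orthogonal.

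For weights $\xi_1,\dots,\xi_{n+1}\ge0$ and $\xi_0=0$, consider
\[
w^\pm=\sum_{m=1}^{n+1}(\pm1)^m\xi_mv_m=\sum_{m=1}^{n+1}(\pm1)^m(\xi_m\mp\xi_{m-1})u_m .
\]
Since $-w^+\le w^-\le w^+$, we have $\|w^-\|_H^2\le b\|w^-\|_2^2\le b\|w^+\|_2^2\le\kappa\|w^+\|_H^2$. By orthogonality, this says that
\[
\sum_{m=1}^{n+1}\big[(\xi_m+\xi_{m-1})^2-\kappa(\xi_m-\xi_{m-1})^2\big]\,\|u_m\|_H^2\le0 .
\]
Choose $\xi_m=\mu^{1-m}$ for $1\le m\le n$ and $\xi_{n+1}=\xi_n(\kappa+1)/(\kappa-1)$. The brackets with $2\le m\le n$ vanish, because $(1+\mu)^2=\kappa(1-\mu)^2$. The first bracket is $1-\kappa$, and the last is $4\kappa\,\xi_n^2/(\kappa-1)$. Hence
\[
\|u_{n+1}\|_H\le\frac{\kappa-1}{2\sqrt\kappa}\,\mu^{n-1}\|u_1\|_H\le\frac{\mu^{n-1}}{\sinh\theta}\,\nu_1(x).
\]
Together with \eqref{eq:last}, this proves \eqref{eq:mono}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

An edge of $\mathcal G_{p,s}$ meets $2s-2$ other edges of its own bundle and $s$ edges of each neighboring bundle. Here $a=1-(4s-2)\alpha$ and $b=1+2\alpha$. If $u$ takes the constant value $u(i)$ on $F_i$ for each $i$, then $Hu$ is also constant on bundles, with values
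\begin{equation}\label{eq:ring}
(Hu)(i)=s\alpha\,\big(2\cosh\theta\;u(i)-u(i-1)-u(i+1)\big).
\end{equation}
For both histories, the space of these vectors is invariant under all $D_m$ and $G_m$.

\medskip\noindent\textbf{Part (a).}
Let $\phi(i)=\sinh((d-|i|)\theta)/\sinh d\theta$ for $|i|\le d$, and let $\phi'(i)=\phi(i-d)$, with indices modulo $2d$. Both vectors are harmonic outside $F_{2d}\cup F_d$. With $t=1/\cosh d\theta$ and $\sigma=\|\phi\|_H^2=\|\phi'\|_H^2$, formula \eqref{eq:ring} gives $\phi^\top H\phi'=-t\sigma$. Consequently, for $S=F_{2d}$ or $S=F_d$,
\begin{equation}\label{eq:det}
|\Phi_S(x_1\phi+x_2\phi',\,y_1\phi+y_2\phi')|=t\sigma\,|x_1y_2-x_2y_1| .
\end{equation}
The vectors in $\cH_m$ that are constant on bundles are the multiples of one vector $z_m\ge0$ with $\|z_m\|_H=1$. These vectors have period four in $m$, and
\[
z_1=\frac{\phi+t\phi'}{\sqrt{\sigma(1-t^2)}},\qquad z_2=\frac{\phi'}{\sqrt\sigma},\qquad z_3=\frac{\phi}{\sqrt\sigma},\qquad z_4=\frac{t\phi+\phi'}{\sqrt{\sigma(1-t^2)}} .
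\]
Since $V_m$ and $V_{m+1}$ are nested, one of $\pm\Delta_mH$ is the $H$-orthogonal projector onto $\cH_m$. Thus $\Delta_m$ acts as $\pm z_mz_m^\top$ on vectors $y$ that are constant on bundles. For such $y$, \eqref{eq:prod2} gives
\[
X_{1,\ell}\,y=\pm z_1\,(z_{\ell-1}^\top y)\prod_{m=1}^{n}z_m^\top\hH_{m+1}z_{m+1}.
\]
By \eqref{eq:green} and \eqref{eq:det}, the $m$th factor has modulus $1/\sinh d\theta$ for odd $m$ and $1/\cosh d\theta$ for even $m$. The product therefore has modulus at least $q_d^{\,n}$. As $z_m\ge0$ and $A\geq0$, we have $z_m^\top\one\ge\|z_m\|_2\ge\|z_m\|_H=1$. The choices $y=\one$ and $y=z_{\ell-1}/\|z_{\ell-1}\|_2$ prove (a).

\medskip\noindent\textbf{Part (b).}
Let $x$ and $y$ be the indicator vectors of $F_1$ and $F_\ell$, and let $u_m$ be the vectors of Step 6 in Appendix~\ref{app:main}. Define $\psi_m$ to be $\sinh((p+1-i)\theta)/\sinh p\theta$ on $F_i$ for $m\le i\le p$, and zero on the other bundles. By \eqref{eq:ring}, $H\psi_m\le0$ on $V_{m+1}$.

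We claim that $u_m\ge\psi_m$ for $1\le m\le\ell-1$. Both vectors vanish outside $V_m$, so by \eqref{eq:max} it suffices to check the inequality on $F_m$. For $m=1$ it follows from $u_1=H^{-1}x\ge x$. For $m>1$ it follows by induction, since $u_m=u_{m-1}$ and $\psi_m=\psi_{m-1}$ on $F_m$.

As $P_{\ell-1}^-y=0$, relation \eqref{eq:dom} now yields
\[
|x^\top X_{1,\ell}\one|\ge|x^\top X_{1,\ell}y|=u_{\ell-1}^\top y\ge s^2\,\frac{\sinh((p+1-\ell)\theta)}{\sinh p\theta}\ge s^2(1-\mu^2)\mu^{\ell-1}.
\]
Since $\|x\|_2=\|y\|_2=s$ and $\ell-1=n+1$, this proves (b).\qed

\section{Proof of Proposition~\ref{prop:layer}}\label{app:layer}

The inclusion \eqref{eq:ab} still holds for the principal submatrix of $H$ on any subset of a layer. By assumption, each $V_m\cup V_{m+1}$ is a layer. Hence Steps 1, 2, and 6 of Appendix~\ref{app:main} apply unchanged, and Step 4 needs only a substitute for \eqref{eq:link}. Step 3, including its use of Lemma~\ref{lem:flux}, involves only the principal submatrix on $V_m\cup V_{m+1}\cup V_{m+2}$. This union is a layer unless step $m$ is a breakage and step $m+1$ is a repair. In that case $S_m^+=S_{m+1}^-=\emptyset$, so it remains to prove
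\[
|u^\top\hH_{m+1}v|\le\tau(d)\|u\|_H\|v\|_H\qquad\text{for }u\in\cH_m,\ v\in\cH_{m+1}.
\]

Let $M$, $\bar u$, and $\bar v$ be the restrictions of $H$, $u$, and $v$ to $V_{m+1}$. We use the chord bound familiar from proofs of the Kantorovich inequality,
\[
\omega(z):=\frac{a+b-z}{ab}-\frac1z=\frac{(z-a)(b-z)}{ab\,z}\ge0\qquad(a\le z\le b).
\]
Applied to $H_{V_mV_m}$, it gives $-\zeta^\top\Delta_m\zeta\le\zeta^\top\omega(M)\zeta$ for every $\zeta$ supported on $V_{m+1}$. Since $u=-\Delta_mHu$ and $\Delta_mH\Delta_m=-\Delta_m$, we obtain
\[
|\zeta^\top u|\le\|\Delta_m\zeta\|_H\|u\|_H\le\|\omega(M)^{1/2}\zeta\|_2\,\|u\|_H .
\]
Thus $\bar u=\omega(M)^{1/2}f$ for some $f$ with $\|f\|_2\le\|u\|_H$. The same argument in layer $m+2$ gives $\bar v=\omega(M)^{1/2}f'$ with $\|f'\|_2\le\|v\|_H$.

The vectors $M\bar u$ and $M\bar v$ are supported on neighbors of $S_m$ and $S_{m+1}$, respectively. Their supports are therefore at distance at least $d-2$. If $r(z)=1-z\pi(z)$ has degree at most $d-2$, then $(M\bar u)^\top\pi(M)M\bar v=0$, and so
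\[
|\bar u^\top M\bar v|=|\bar u^\top Mr(M)\bar v|\le\max_{z\in[a,b]}|z\,\omega(z)r(z)|\;\|u\|_H\|v\|_H .
\]
Substitute $\cos\varphi=(a+b-2z)/(b-a)$, so that $z\,\omega(z)=\sin^2\varphi/\sinh^2\theta$. With $j=\lfloor d/2\rfloor$ and the Chebyshev polynomials $\mathsf U_i$ of the second kind, choose
\[
r(z)=\frac{\mathsf U_{j-1}(\cos\varphi)\,\mathsf U_{d-j-1}(\cos\varphi)}{\mathsf U_{j-1}(\cosh\theta)\,\mathsf U_{d-j-1}(\cosh\theta)} .
\]
This polynomial has degree $d-2$ and satisfies $r(0)=1$. On $[a,b]$ we have $z\,\omega(z)r(z)=\tau(d)\sin(j\varphi)\sin((d-j)\varphi)$, which is at most $\tau(d)$ in modulus.\qed

\end{document}
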